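# A short proof of exponential meeting times for coupled Gibbs samplers with Half-$t$ shrinkage priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the blocked Gibbs sampler for linear regression with Half-$t(\nu)$ shrinkage priors, a family that contains the Horseshoe. Biswas, Bhattacharya, Jacob and Johndrow (2020) proved that this sampler satisfies a geometric drift condition, that its couplings have meeting times with exponential tails, and that it is geometrically ergodic. We give a short, self-contained proof of all three statements, for every design matrix and every $\nu\ge1$. A sign argument replaces their matrix induction, and a comparison with a Gamma distribution removes the confluent hypergeometric functions. As a by-product, geometric ergodicity extends to the untruncated half-Cauchy prior on the global scale.

## 1 Introduction

### 1.1 Meeting times and the length of a run

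When each iteration of a Markov chain Monte Carlo algorithm is expensive, the user needs to know how many iterations are enough. One approach runs two coupled copies of the chain until they coincide. The meeting time yields bounds on the distance to stationarity (Biswas et al., 2019) and unbiased estimators (Jacob et al., 2020). The standard justification of both methods asks that this time have exponential tails. The property must be checked for each sampler, and for heavy-tailed shrinkage priors the existing verification is long.

### 1.2 Shrinkage regression with Half-$t(\nu)$ local scales

Fix any $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, and let $a_0,b_0>0$ and $\nu\ge1$. The model is
$$
y\mid\beta,\sigma^2\sim\mathcal N(X\beta,\sigma^2I_n),\qquad
\beta_j\mid\sigma^2,\xi,\eta\overset{ind}{\sim}\mathcal N\Big(0,\frac{\sigma^2}{\xi\eta_j}\Big),
$$
with independent priors $\sigma^2\sim\mathrm{InvGamma}(a_0/2,b_0/2)$, $\xi\sim\pi_\xi$ and $\eta_j^{-1/2}\sim t_+(\nu)$. Taking $\nu=1$ gives the Horseshoe (Carvalho et al., 2010). We write $\pi$ for the posterior.

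Johndrow et al. (2020) proved geometric ergodicity of the Horseshoe sampler with both local and global precisions truncated. Biswas et al. (2020) removed the local truncation, allowed all $\nu\ge1$, and obtained exponential meeting times. Bhattacharya et al. (2022) and Hamura (2025) proved geometric ergodicity of other samplers under weaker conditions on the global prior.

### 1.3 Our contribution

We reprove Propositions 2.1, 2.2 and 3.4 of Biswas et al. (2020), together with the geometric ergodicity that follows from them. The original proof goes through nine auxiliary results and a theorem of Jacob et al. (2020). The proof here (Appendices A.1–A.3) uses two lemmas of a few lines each and depends on no cited result.

| Step | Biswas et al. (2020) | This paper |
|---|---|---|
| Conditional mean of $\beta$ | Induction on $p$, with sorted penalties, rank-one updates and projections | The signs in one inner product |
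| Moments of $\eta_j$ | Ratios of confluent hypergeometric functions, analysed at $0$ and $\infty$ | Two monotone density ratios |
| Gaussian moments | Kummer's function; Hölder's inequality across coordinates | Symmetry and unimodality, in one coordinate |
| Meeting times and ergodicity | Two external theorems | One contraction inequality |

We keep the drift function of Biswas et al. and their division of a transition into two steps. Several of the shortcuts have precedents, which are credited in Section 2.3. Section 3 gives the extension to untruncated global priors; it plays no part in the main proof.

## 2 Coupled Gibbs samplers for Half-$t(\nu)$ priors

### 2.1 The blocked Gibbs sampler

Put $r=(\nu+1)/2$. For $m>0$, define a probability density on $(0,\infty)$ by
$$
q_m(x)=\frac{w(x)e^{-mx}}{x\,H(m)},\qquad
w(x)=\Big(\frac{\nu x}{1+\nu x}\Big)^r,\qquad
H(m)=\int_0^\infty\frac{w(x)e^{-mx}}{x}\,dx. \tag{1}
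$$
The function $H$ is finite and decreasing. Since $w(x)\uparrow1$ as $x\to\infty$, monotone convergence gives $H(m)\uparrow\infty$ as $m\downarrow0$.

The state is $Z=(\beta,\xi,\sigma^2)$, and we set $m_j=\xi\beta_j^2/(2\sigma^2)$. States have all $\beta_j\neq0$, since otherwise the update below is undefined. A transition from $Z$ to $Z'$ has two steps.

1. Draw $\eta_j\sim q_{m_j}$ independently for $j=1,\dots,p$.
2. Draw $Z'$ from the posterior given $\eta$. With $M=I_n+\xi^{-1}X\,\mathrm{Diag}(\eta)^{-1}X^T$ and $\Sigma=X^TX+\xi\,\mathrm{Diag}(\eta)$, its components are drawn in turn from

$$
\begin{aligned}
\pi(\xi\mid\eta)&\propto\pi_\xi(\xi)L(\xi,\eta),\qquad L(\xi,\eta)=|M|^{-1/2}(b_0+y^TM^{-1}y)^{-(a_0+n)/2},\\
\sigma^2\mid\xi,\eta&\sim\mathrm{InvGamma}\Big(\frac{a_0+n}2,\frac{b_0+y^TM^{-1}y}2\Big),\\
\beta\mid\sigma^2,\xi,\eta&\sim\mathcal N(\Sigma^{-1}X^Ty,\ \sigma^2\Sigma^{-1}).
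\end{aligned} \tag{2}
$$

All draws are exact, as in the theorems of Biswas et al. (2020). We call the resulting kernel $P$. It is reversible with respect to the posterior law of $Z$.

### 2.2 One-scale and switch-to-CRN couplings

The *one-scale* coupling draws the pairs $(\eta_j,\tilde\eta_j)$ independently, each from a maximal coupling of $q_{m_j}$ and $q_{\tilde m_j}$. The *switch-to-CRN* coupling visits the coordinates in a fixed or randomly drawn order. It uses maximal couplings until one pair fails to agree, and common random numbers (CRN) afterwards. Both couplings use common random numbers in step 2, so that $\eta=\tilde\eta$ implies $Z'=\tilde Z'$.

In either scheme the chains meet if all $p$ maximal couplings succeed. Hence
$$
\mathbb P(Z'=\tilde Z'\mid Z,\tilde Z)\ \ge\ \prod_{j=1}^p\int_0^\infty\min\{q_{m_j}(x),q_{\tilde m_j}(x)\}\,dx. \tag{3}
$$
We use no other feature of these couplings. The right side equals $1$ when $Z=\tilde Z$, so chains that have met stay together.

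### 2.3 Drift and meeting times

Fix any $0<c<1/2$ and $0<d<\min\{1,\nu/2\}$, for instance $c=d=1/4$. Define
$$
V(Z)=\sum_{j=1}^p\big(m_j^{-c}+m_j^d\big),\qquad
\gamma=\frac{\Gamma(\frac12+d)\,\Gamma(r-d)}{\Gamma(\frac12)\,\Gamma(r)}.
$$
As a function of $d$, $\log\gamma$ is strictly convex and vanishes at $0$ and at $\nu/2$. Therefore $\gamma<1$.

**Proposition 2.1** (Geometric drift). *Suppose that $\pi_\xi$ is supported in an interval $[\xi_-,\xi_+]\subset(0,\infty)$. Then there is $K\in(0,\infty)$ such that $PV\le\gamma V+K$ at every state.*

**Proposition 2.2** (Meeting times and geometric ergodicity). *Under the same assumption, there is $\kappa\in(0,1)$ with the following property. Let $(Z_t,\tilde Z_t)_{t\ge0}$ be any Markovian coupling of $P$ with itself that satisfies (3), such as the one-scale or the switch-to-CRN coupling. Then $\tau=\inf\{t\ge0:Z_t=\tilde Z_t\}$ satisfies*
$$
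\mathbb P(\tau>t)\le\big(1+\mathbb EV(Z_0)+\mathbb EV(\tilde Z_0)\big)\,\kappa^t\qquad\text{for all }t\ge0. \tag{4}
$$
*The function $V$ is integrable under both the prior and the posterior, and for every state $z$,*
$$
\mathrm{TV}\big(P^t(z,\cdot),\pi\big)\le\big(1+V(z)+\pi(V)\big)\,\kappa^t. \tag{5}
$$

The constant in (4) is thus finite for chains started at fixed points or from the prior. By Proposition 2.1, it stays finite if one chain is first advanced by a lag.

**Remark 2.3.** Biswas et al. (2020) leave the integrability of $V$ at time zero implicit. It is required by the result they apply (Jacob et al., 2020, Proposition 3.4 of the arXiv version). Integrability for given positive exponents implies it for smaller ones, so (4) covers every initial law that their proof covers.

Some condition of this kind is necessary. If $X=0$, then for fixed $t$ we have $m_{t,1}\to\infty$ in probability as $m_{0,1}\to\infty$. Hence $\mathbb P(\tau>t)\to1$ when $\tilde Z_0$ is held fixed, and a suitable mixture of starting points has no exponential tail.

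We now describe the origin of the ingredients.

- Lemma A.1 is a case of the boundedness of weighted pseudoinverses, and its proof adapts the sign argument of Stewart (1989). Stewart's theorem is applied to a conditional mean in mixed models by de la Cruz and Humeniy (2026b).
- The constant $\gamma$ appears in de la Cruz and Humeniy (2026a,b) for Student-$t$ random effects, whose weights have exactly Gamma conditionals. Their theory requires $\eta_j^{1/2}$ to have a finite prior mean, which excludes Half-$t$ priors. The comparison behind (7), with a Gamma law of shifted rate, brings the same constant to the present setting.
- A bound of the form (8) is Proposition 3.4 of Nishimura and Suchard (2023). We derive it directly from $w\le1$.
- The Gaussian negative moment bound in (9) is also in Pal and Khare (2014). The variance bounds in Appendix A.2 and the overlap bound in Appendix A.3 follow Biswas et al. (2020).
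- The weighted distance in Appendix A.3 is the device of Hairer and Mattingly (2011).

## 3 Global priors without truncation

The experiments of Biswas et al. (2020) use $\xi^{-1/2}\sim\mathrm{Cauchy}_+(0,1)$, which their theorems do not cover. In our proof, the upper bound $\xi_+$ serves only to control the conditional mean of $\beta$, and that mean vanishes when $y=0$. Comparing a general response with the zero response gives the following result.

**Proposition 3.1.** *Suppose only that $\int\xi^{-c}\pi_\xi(\xi)\,d\xi<\infty$ for some $c\in(0,1/2)$. Then there are $\rho<1$ and a finite function $A$ such that $\mathrm{TV}(P^t(z,\cdot),\pi)\le A(z)\rho^t$ for all states $z$ and all $t\ge0$.*

The half-Cauchy prior satisfies this hypothesis. We are not aware of an earlier proof for this sampler and prior. Bhattacharya et al. (2022) treat a variant with additional latent variables and need a prior moment of $\xi$ of order greater than $p/2$. Hamura (2025) weakens or removes that condition for differently parameterized samplers.

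## 4 Discussion

The proof gives a drift inequality for each coordinate separately. The data enter only the additive constant, while $\gamma$ depends only on $\nu$ and $d$. For the Horseshoe with $d=1/4$, it is about $0.85$. Two questions are not addressed here.

1. *Dependence on dimension.* As in the original proof, our lower bound on the meeting probability is exponentially small in $p$. It does not explain the short meeting times observed in practice.
2. *Other kernels and couplings.* We do not treat slice or Metropolis updates, the two-scale coupling of Biswas et al. (2020), or meeting times under untruncated global priors.

## A Proofs

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. We use $(a+b)^s\le a^s+b^s$, for $a,b\ge0$ and $0<s\le1$, without comment.

### A.1 Two preliminary results

**Lemma A.1.** *There is $C<\infty$ such that $\mu=(X^TX+\Lambda)^{-1}X^Ty$ satisfies $\|\mu\|\le C$ for every diagonal matrix $\Lambda$ with positive diagonal entries.*

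*Proof.* We have
$$
\Lambda\mu=X^T(y-X\mu). \tag{6}
$$
Multiplying by $\mu^T$ gives $0\le(X\mu)^T(y-X\mu)$, so $\|X\mu\|\le\|y\|$. Suppose that $\|\mu\|\to\infty$ along a sequence of matrices $\Lambda$. Along a subsequence, $\mu/\|\mu\|$ converges to a unit vector $u$, and $Xu=0$. Multiplying (6) by $u^T$ gives $\sum_j\Lambda_{jj}\mu_ju_j=0$. But far enough along the subsequence, $\mu_ju_j>0$ whenever $u_j\ne0$. The sum is then positive, a contradiction. ∎

**Lemma A.2.** *Let $m,\delta>0$ and $\eta\sim q_m$. Then*
$$
\mathbb E\,\eta^{-d}\le\frac{\Gamma(r-d)}{\Gamma(r)}\,(m+r\nu)^d, \tag{7}
$$
$$
\mathbb E\,\eta^{c}\le\frac{\Gamma(c)}{H(\delta)}\,\big(m^{-c}+\delta^{-c}\big). \tag{8}
$$

*Proof.* If a ratio $f_1/f_2$ of probability densities is nondecreasing, then $f_1-f_2$ changes sign at most once, from negative to positive. So $f_1$ is stochastically larger than $f_2$.

The ratio of $q_m$ to the Gamma density with shape $r$ and rate $m+r\nu$ is proportional to $\big(e^{\nu x}/(1+\nu x)\big)^r$, which is increasing. Hence $\mathbb E\,\eta^{-d}$ is at most the corresponding Gamma moment. This is (7).

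Let $\ell=\min\{m,\delta\}$. The ratio $q_\ell/q_m\propto e^{(m-\ell)x}$ is nondecreasing. Using $w\le1$ and $H(\ell)\ge H(\delta)$, we get
$$
\mathbb E\,\eta^c\le\int_0^\infty x^cq_\ell(x)\,dx\le\frac1{H(\delta)}\int_0^\infty x^{c-1}e^{-\ell x}\,dx=\frac{\Gamma(c)}{H(\delta)}\,\ell^{-c},
$$
which gives (8). ∎

### A.2 Geometric drift

*Proof of Proposition 2.1.* Fix $j$. Let $\eta,\xi,\sigma^2$ be the values drawn during the transition, and let $m_j'$ be the new value of $m_j$. By (2), conditionally on $(\eta,\xi,\sigma^2)$,
$$
m_j'=(\alpha+\sqrt v\,N)^2,\qquad N\sim\mathcal N(0,\tfrac12),\quad
\alpha=\sqrt{\frac{\xi}{2\sigma^2}}\,(\Sigma^{-1}X^Ty)_j,\quad v=\xi\,(\Sigma^{-1})_{jj}.
$$
Since $\mathrm{Diag}(\eta)\preceq\Sigma/\xi\preceq\mathrm{Diag}(\eta)+\xi^{-1}\|X\|^2I_p$, we have
$$
\big(\eta_j+\|X\|^2/\xi\big)^{-1}\le v\le\eta_j^{-1}.
$$
For $s>-1/2$, write $g(s)=\mathbb E|N|^{2s}=\Gamma(\frac12+s)/\Gamma(\frac12)$.

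Among intervals of a given length, the centred one has the largest probability under the law of $N$. So a negative moment of $|\alpha+\sqrt vN|$ is largest at $\alpha=0$, and
$$
\mathbb E[(m_j')^{-c}\mid\eta,\xi,\sigma^2]\le g(-c)\,v^{-c}\le g(-c)\big(\eta_j^c+\|X\|^{2c}\xi^{-c}\big). \tag{9}
$$
For the positive moment, average over the sign of $N$ and use the concavity of $x\mapsto x^d$:
$$
\mathbb E[(m_j')^{d}\mid\eta,\xi,\sigma^2]\le\mathbb E\big[(\alpha^2+vN^2)^d\mid\eta,\xi,\sigma^2\big]\le g(d)\,\eta_j^{-d}+|\alpha|^{2d}. \tag{10}
$$

The last terms in (9) and (10) have bounded expectations given $\eta$. Indeed $\xi^{-c}\le\xi_-^{-c}$. Also $\mathbb E[\sigma^{-2}\mid\xi,\eta]\le(a_0+n)/b_0$ by (2), so Lemma A.1 and Jensen's inequality give
$$
\mathbb E\big[|\alpha|^{2d}\mid\eta\big]\le\Big(\frac{\xi_+C^2(a_0+n)}{2b_0}\Big)^d.
$$

Since $H(\delta)\to\infty$ as $\delta\downarrow0$, we can choose $\delta$ with $g(-c)\Gamma(c)/H(\delta)\le\gamma$. By definition, $g(d)\Gamma(r-d)/\Gamma(r)=\gamma$. Add (9) and (10), take expectations, and apply Lemma A.2. For a constant $K_1$ that does not depend on $Z$ or $j$,
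$$
\mathbb E\big[(m_j')^{-c}+(m_j')^d\mid Z\big]\le\gamma\big(m_j^{-c}+m_j^d\big)+\gamma\big(\delta^{-c}+(r\nu)^d\big)+K_1.
$$
Summing over $j$ completes the proof. ∎

### A.3 Coupled kernels

*Proof of Proposition 2.2.* Let $W=V(Z)+V(\tilde Z)$, $\lambda=(1+\gamma)/2$ and $R=(2K+1)/(\lambda-\gamma)>1$. If $W\le R$, every $m_j$ and $\tilde m_j$ lies in $[a,b]=[R^{-1/c},R^{1/d}]$. For $m\in[a,b]$, (1) gives $q_m\ge q_b\,H(b)/H(a)$. By (3), the chains then meet in one step with probability at least $\varepsilon=(H(b)/H(a))^p\in(0,1)$. Therefore, for all pairs of states,
$$
\mathbb P(Z'\ne\tilde Z'\mid Z,\tilde Z)\le1-\varepsilon+\varepsilon W/R,
$$
because the right side exceeds $1$ when $W>R$.

Set $\omega=\varepsilon/(2K+1)$ and $\kappa=\max\{1-\omega,\lambda\}<1$, and define
$$
F(Z,\tilde Z)=(1+\omega W)\,\mathbf 1\{Z\ne\tilde Z\}.
$$
Note that $\varepsilon/R=\omega(\lambda-\gamma)$. For $Z\ne\tilde Z$, Proposition 2.1 applied to each chain gives
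$$
\mathbb E[F(Z',\tilde Z')\mid Z,\tilde Z]\le1-\varepsilon+\frac{\varepsilon W}R+\omega(\gamma W+2K)=1-\omega+\lambda\omega W\le\kappa F(Z,\tilde Z).
$$
For $Z=\tilde Z$, the first and last expressions are both zero. Iterating yields
$$
\mathbb P(\tau>t)\le\mathbb EF(Z_t,\tilde Z_t)\le\kappa^t\,\mathbb EF(Z_0,\tilde Z_0),
$$
and (4) follows because $\omega<1$.

Under the prior, $m_j=N^2T^2$, where $N\sim\mathcal N(0,\frac12)$, $T=\eta_j^{-1/2}\sim t_+(\nu)$ and $\sigma$ are independent. Since $2c<1$ and $2d<\nu$, the function $V$ has a finite prior mean. The likelihood is at most $\sigma^{-n}$, which under the prior is integrable and independent of $V$. Hence $\pi(V)<\infty$. Taking $Z_0=z$ and $\tilde Z_0\sim\pi$ in (4) gives (5), by the coupling inequality. ∎

### A.4 Untruncated global priors

This subsection uses one external result: if an irreducible, aperiodic, reversible kernel is geometrically ergodic, then its operator norm on the space $L_0^2$ of mean-zero square-integrable functions is less than $1$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). Our kernels are irreducible and aperiodic because they have positive densities with respect to their targets. The argument compares Dirichlet forms, in the manner of Diaconis and Saloff-Coste (1993).

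*Proof of Proposition 3.1.* Let $\pi^\circ$ be the posterior under the same prior for the data $(\sqrt2X,0)$. We mark the associated quantities with $\circ$.

*The zero response.* For these data, $\alpha=0$ in (10). Moreover $L^\circ(\xi,\eta)\propto|M^\circ|^{-1/2}$ is nondecreasing in $\xi$. So $\pi^\circ(\xi\mid\eta)$ is stochastically larger than $\pi_\xi$, and
$$
\mathbb E^\circ[\xi^{-c}\mid\eta]\le\int\xi^{-c}\pi_\xi(\xi)\,d\xi<\infty.
$$
Compact support was used only to bound the last terms of (9) and (10). Propositions 2.1 and 2.2 therefore hold for $P^\circ$, and $\Delta^\circ=1-\|P^\circ\|_{L_0^2}>0$.

*Comparison.* On $L^2_0$ we have $P=SS^*$, where $Sf=\mathbb E_\pi[f(\eta)\mid Z]$ (Liu et al., 1994). By the law of total variance, $\Delta=1-\|P\|_{L^2_0}$ is the largest constant such that
$$
\mathbb E_\pi\big[\mathrm{Var}(f(\eta)\mid Z)\big]\ge\Delta\,\mathrm{Var}_\pi f(\eta)\qquad\text{for all bounded }f. \tag{11}
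$$
The same description applies to $\Delta^\circ$. The conditional variance in (11) is the same function of $m=(m_1,\dots,m_p)$ under both posteriors.

Put $\theta=\beta/\sigma$. The pair $(\theta,\xi)$ determines $m$ and is independent of $\sigma$ under the prior. Up to a constant, the likelihood is
$$
\sigma^{-n}e^{-\|y/\sigma-X\theta\|^2/2}\ \ge\ \sigma^{-n}e^{-\|y\|^2/\sigma^2}\,e^{-\|X\theta\|^2},
$$
whereas the likelihood for $\pi^\circ$ is $\sigma^{-n}e^{-\|X\theta\|^2}$. Integrating out $\sigma$ shows that $\pi(dm)\ge c_1\pi^\circ(dm)$ for some $c_1>0$.

Next, $M^\circ\preceq2M$ gives $L\le2^{n/2}L^\circ$, so $\pi(d\eta)\le c_2\pi^\circ(d\eta)$ for some $c_2<\infty$. Since $\mathrm{Var}f=\min_s\mathbb E(f-s)^2$, it follows that $\mathrm{Var}_\pi f\le c_2\mathrm{Var}_{\pi^\circ}f$. Inserting both comparisons in (11) gives $\Delta\ge c_1\Delta^\circ/c_2>0$.

*Starting points.* From a state $z$, the first draw of $\eta$ has density with respect to $\pi(d\eta)$ proportional to
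$$
\prod_j\eta_j^{1/2}e^{-m_j\eta_j}\Big/\int L(\xi,\eta)\pi_\xi(\xi)\,d\xi.
$$
We have $y^TM^{-1}y\le\|y\|^2$ and
$$
|M|=\frac{|\Sigma/\xi|}{\prod_j\eta_j}\le\prod_j\Big(1+\frac{\|X\|^2}{\xi\eta_j}\Big).
$$
Restrict the integral to a half-line $\xi\ge\xi_0>0$ of positive prior mass. The density is then at most a constant times $\prod_j(\eta_j+\|X\|^2/\xi_0)^{1/2}e^{-m_j\eta_j}$, which is bounded in $\eta$. Hence $P(z,\cdot)\le B(z)\,\pi$ for some finite $B(z)$. Reversibility and the Cauchy–Schwarz inequality give $\mathrm{TV}(P^{t+1}(z,\cdot),\pi)\le B(z)(1-\Delta)^t$, which proves the proposition. ∎
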